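# The Total Sensitivity of Stochastic Policy Gradient Training Across Basins and Bifurcations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sensitivity Analysis, Stochastic Policy Gradient, Bilevel Optimization, Sim-to-Real RL

## Contributions

1. We prove that the law of the policy produced by stochastic policy gradient (SPG) training depends smoothly on the simulation parameters, and we compute its derivative.
   *Context:* Anand et al. (2025) differentiate one isolated stationary policy with a nonsingular Hessian, and assume that training has reached it. We allow competing optima, manifolds of optima, and optima that appear or disappear.
2. With a generic weight-decay term, nondegenerate update noise and suitable step sizes, smoothness holds outside a set of codimension two.
   *Context:* Objectives defined by a deterministic inner solver can jump across hypersurfaces.
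3. We give an example in which the implicit gradient has the wrong sign, and in which our step-size condition is sharp up to its endpoint.

## Abstract

Bi-level reinforcement learning (RL) adapts a simulator so that the policy trained in it performs well in the real world. The gradient used for this purpose comes from the implicit function theorem (IFT), applied at a nondegenerate stationary policy. It describes how that policy moves, but not how the simulator affects which policy training selects. We derive the sensitivity of the entire, infinitely long SPG run. For step sizes proportional to $k^{-\omega}$ with $1/2<\omega<1$, and under conditions that allow singular Hessians and many local optima, the expected real-world return of the limiting policy is $C^\infty$ in the simulation parameters. Its gradient is the sum of an implicit term and a selection term. For $\omega<3/4$, smoothness persists across fold bifurcations, where the IFT sensitivity diverges. For $\omega>3/4$, the return can be discontinuous there. With generic regularization, nondegenerate noise and $\omega<3/4$, the exceptional parameters have codimension at least two.

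## 1 Introduction

A policy trained in simulation depends on the parameters of the simulator. If this dependence can be differentiated, the simulator can be tuned for real-world return instead of predictive accuracy. Anand et al. (2025) develop this idea for SPG methods. Their Theorem 1 states that an isolated stationary policy $\phi(\theta)$ has sensitivity

$$\nabla_\theta\phi=-H^{-1}B, \tag{1}$$

where $H$ and $B$ are the Jacobians of the in-sim policy gradient in $\phi$ and $\theta$, and $H$ is assumed nonsingular.

Three features of policy training lie outside this statement. Redundant parameters make $H$ singular, a limitation those authors point out. Local optima are created and destroyed as $\theta$ varies, and (1) diverges when this happens. Finally, SPG selects among local optima at random, with probabilities that depend on $\theta$.

We prove a sensitivity theorem that covers all three. It differentiates the law of the limit of SPG, and it recovers (1) when there is a single nondegenerate optimum or when training is resumed late from an optimum. In exchange, we assume more smoothness and impose a generic condition on the other stationary points.

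The difficulty is that the likelihood-ratio derivative of an $n$-step run has variance of order $n$, so one cannot simply let $n\to\infty$. We show instead that the first $m$ steps determine the expected final return up to an error smaller than any power of $m$. Derivatives of the law of those steps grow only polynomially in $m$. Interpolating between these two facts gives smoothness.

Section 2 reviews related work and Section 3 fixes notation. Section 4 defines the outer objective, and Section 5 states the main results. Section 6 gives an example, and Sections 7 and 8 close the paper. All proofs are in the appendices.

## 2 Related Work

Implicit differentiation has been applied to Bellman equations (Nikishin et al., 2022), to SPG (Anand et al., 2025), and to pathwise policy gradients (Anand et al., 2026). The last two require an isolated stationary policy with a nonsingular Hessian. Sample complexities for bi-level RL are known under Polyak–Łojasiewicz conditions, which exclude competing suboptimal maxima (Gaur et al., 2025).

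The closest results concern *nonconvex inner problems*. Arbel and Mairal (2022) introduce the parametric Morse–Bott condition that we use at maximizers. They differentiate the limit of deterministic gradient flow at parameters where that limit is a local optimum, and obtain a pseudoinverse formula. Masiha et al. (2026) obtain such a formula for optimistic selection on a connected manifold of optima. Neither result covers a change of basin or a bifurcation. Jiang et al. (2025) define the outer objective through the inner algorithm, note that it is generally discontinuous, and replace it by a Gaussian convolution. They also show that a linear perturbation confines degeneracy to a null set of parameters, but that small perturbations cannot remove it. We show that for SPG the expected objective is itself smooth, including at generic degeneracies.

For *stochastic inner solvers*, Iutzeler et al. (2024) prove convergence of the derivatives of SGD under strong convexity and parameter-independent sampling. Likelihood-ratio derivatives of stochastic recursions are classical (Glynn and L'Ecuyer, 1995), and meta-RL uses them for finitely many adaptation steps (Al-Shedivat et al., 2018).

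Our proofs use several known ideas. Escape from saddles through the distance to an invariant manifold follows Pemantle (1990). Step-size thresholds at degenerate one-dimensional equilibria are due to Karatapanis (2018). The limit map of a flow was studied by Falconer (1983) and applied to noisy dynamics by Katzenberger (1991). Lemma 2 is a weak error expansion in the manner of Talay and Tubaro (1990), and Lemma 3 is Bernstein's inverse-approximation argument.

## 3 Preliminaries

### In-sim Reinforcement Learning

The simulator has dynamics $\mathcal P_\theta$ and reward $R_\theta$, with $\theta$ in an open set $\Theta\subset\mathbb R^{d_\theta}$. The policy $\pi_\phi$ has parameters $\phi\in\mathbb R^d$. Let $J(\phi,\theta)$ be the in-sim discounted return, including any regularizer, and write

$$h=\nabla_\phi J,\qquad H=\nabla_\phi h\in\mathbb R^{d\times d},\qquad B=\nabla_\theta h\in\mathbb R^{d\times d_\theta}.$$

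Let $K\subset\mathbb R^d$ be a closed ball centered at zero. SPG draws a sample $\xi_k$, such as a batch of episodes, from a positive density $p(\cdot\,;\phi_k,\theta)$ with respect to a fixed measure. It then sets

$$\phi_{k+1}=\operatorname{Proj}_K\big(\phi_k+\eta_k\,g(\phi_k,\xi_k)\big),\qquad \eta_k=\eta_1k^{-\omega},\quad \tfrac12<\omega<1. \tag{2}$$

The constant $\eta_1>0$ is arbitrary, and the law of $\phi_1\in K$ does not depend on $\theta$. The simulator scores are

$$\ell_k=\nabla_\theta\log p(\xi_k;\phi_k,\theta),\qquad S_n=\sum_{k<n}\ell_k .$$

**Notation.** Smooth means $C^\infty$, $\|\cdot\|_r$ is the $C^r$ norm, and $H^+$ is the pseudoinverse. $\mathbb E_k$ and $\mathbb P_k$ condition on $\phi_1,\xi_1,\dots,\xi_{k-1}$. We put $t_n=\sum_{k<n}\eta_k$ and $t_\infty=\infty$. A quantity is $O(n^{-\infty})$ if it is $O(n^{-q})$ for every $q$. Positive constants $c,C$ may change from line to line.

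## 4 Sim-to-Real Performance of a Training Run

Let $f(\phi)$ be the real-world return of $\pi_\phi$, assumed smooth. If (2) converges to $\phi_\infty$, the real-world value of training in simulator $\theta$ is

$$F(\theta)=\mathbb E_\theta\big[f(\phi_\infty)\big].$$

This is the objective that matters when an adapted simulator is used to train new policies. It is defined even when the inner problem has many solutions. Our results hold for every smooth $f$, so they describe the whole law of $\phi_\infty$.

## 5 Bi-level RL

**Assumption 1.**

(a) The functions $J$, $g(\cdot,\xi)$ and $\log p(\xi;\cdot,\cdot)$ are smooth. For all $r,q$ and every compact $\mathcal C\subset\mathbb R^d\times\Theta$,
$$\int\sup_{\mathcal C}\ p\,\Big(1+\sum_{j=0}^r|D^jg|+\sum_{j=1}^r|D^j\log p|\Big)^q\,d\xi<\infty .$$

(b) The update is unbiased: $\int g\,p\,d\xi=h$.

(c) The gradient points inward on the boundary: $\langle h(\phi,\theta),\phi\rangle<0$ on $\partial K\times\Theta$.

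In (2), $\theta$ acts only through the law of the sample. This is automatic for Monte Carlo policy gradients when only the dynamics are adapted, or when rewards are sampled from a density. A direction $g_0(\phi,\theta,\tau)$ computed from an episode $\tau$ may also depend on $\theta$ explicitly, through $R_\theta$ or an exact critic. This case is covered by *dither* of any size $\sigma>0$: draw $y\sim\mathcal N(g_0,\sigma^2I)$, and take $\xi=(\tau,y)$ and $g=y$.

Part (a) holds in finite MDPs with smooth rewards and smooth positive probabilities, when episodes stop with probability $1-\gamma$ per step. Indeed, the derivatives are polynomially bounded in the episode length $T$, and on a small parameter ball the probability of an episode changes by a factor of at most $(1+\epsilon)^T$. Dither preserves (a). Part (c) can be enforced locally in $\theta$ by weight decay.

**Definition 1.** A stationary point $\phi\in K$ of $J(\cdot,\theta)$ is

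- a *regular maximizer* if $H\preceq0$ and, near $(\phi,\theta)$, the set $\{h=0\}$ is a smooth manifold of dimension $d_\theta+\dim\ker H$;
- an *excited saddle* if $\mathbb E|P_+g|^2>0$, where $P_+$ projects onto the positive eigenspaces of $H$;
- an *excited fold* if $H\preceq0$, $\ker H=\mathbb Rv$, $D^3_\phi J[v,v,v]\ne0$ and $\mathbb E\langle v,g\rangle^2>0$.

We call $\theta$ *admissible* if every stationary point in $K$ is of one of these types, with folds allowed only when $\omega<3/4$. The set of admissible parameters is $\Theta_a$.

Every stationary point with $H\prec0$ is a regular maximizer. Maximizers and saddles may both be singular and non-isolated. With dither, the conditions on $g$ always hold.

### 5.1 Sensitivity Analysis of Stochastic Policy Gradient

Fix $\theta_0\in\Theta_a$. Let $\mathcal M$ be its set of regular maximizers, and $\mathcal M^\rho$ the closed $\rho$-neighborhood of $\mathcal M$. Appendix A establishes the following facts.

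- $\mathcal M$ is compact. Near $\mathcal M\times\{\theta_0\}$, the flow $\Phi_t(\phi,\theta)$ of $h$ converges to a smooth map $\Pi=\Phi_\infty$.
- There are finitely many folds, and we enclose them in small disjoint closed balls $V_1,\dots,V_L$.
- Each fold has a Lipschitz unfolding parameter $\delta_i(\theta)$ with $\delta_i(\theta_0)=0$. A new maximizer appears in $V_i$ when $\delta_i>0$.

The first lemma says that the run commits early to one of these regions. The second describes what happens afterwards.

**Lemma 1 (Settling).** For every small $\rho>0$ there is a closed ball $U$ about $\theta_0$ on which the following holds uniformly. With probability $1-O(n^{-\infty})$, the whole tail $(\phi_k)_{k\ge n}$ lies in one of the sets $\mathcal M^\rho,V_1,\dots,V_L$. Every $V_i$ with $\delta_i(\theta)\le1/n$ can be omitted from this list. At $\theta_0$, the iterates converge almost surely to a point of $\mathcal M$.

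The proof is in Appendix B.

**Lemma 2 (Smooth approximation of the remaining run).** There are $\rho_1>0$ and a closed ball $U$ about $\theta_0$ with the following property. For every $q$, all large $m$, and $m\le n\le\infty$, there are smooth functions $W_{m,n}$ on $\mathcal M^{\rho_1}\times U$ such that

$$\big|\mathbb E_\theta[f(\phi_n)\mid\phi_m=\phi]-W_{m,n}(\phi,\theta)\big|\le Cm^{-q},\qquad \|W_{m,n}-f\circ\Phi_{t_n-t_m}\|_r\le C_rm^{1-2\omega}$$

for every $r$. The constants do not depend on $m$ or $n$.

The proof is in Appendix C.1. The two lemmas lead to the main result.

**Theorem 1 (Total sensitivity of in-sim SPG).** Under Assumption 1, the set $\Theta_a$ is open. For $\theta\in\Theta_a$, the iterates (2) converge almost surely to a regular maximizer $\phi_\infty$. For every smooth $f$:

(i) $F$ is $C^\infty$ on $\Theta_a$.

(ii) At every $\theta\in\Theta_a$, the series below converges and
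$$\nabla F(\theta)=\underbrace{-\,\mathbb E_\theta\big[(B^\top H^+\nabla f)(\phi_\infty,\theta)\big]}_{\text{motion of the selected optimum}}\;+\;\underbrace{\sum_{k=1}^\infty\operatorname{Cov}_\theta\big(f(\phi_\infty),\ell_k\big)}_{\text{change in which optimum is selected}}. \tag{3}$$

(iii) At every $\theta\in\Theta_a$ and for every $\beta<2\omega-1$,
$$\nabla F(\theta)=\mathbb E_\theta[f(\phi_n)S_n]+O(n^{-\beta}).$$

(iv) Suppose the run is instead started at step $m$ from a regular maximizer $\phi$ of $J(\cdot,\theta_0)$, where $\theta_0\in\Theta_a$. Then its objective $F^{(m)}$ satisfies
$$\nabla F^{(m)}(\theta_0)=-(B^\top H^+\nabla f)(\phi,\theta_0)+O(m^{1-2\omega}).$$

The proof is in Appendix C.2.

To interpret (3), suppose that the maximizers are nondegenerate points $\phi^j(\theta)$, reached with probabilities $p_j(\theta)$. Taking $f$ to be a bump function shows that each $p_j$ is smooth. The first term of (3) is then the $p_j$-average of the IFT gradients, and the second is $\sum_jf(\phi^j)\nabla p_j$. With a single maximizer the second term vanishes, and taking $f$ to be a coordinate function gives (1). On a manifold of maximizers, the second term also accounts for motion along the manifold.

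### 5.2 Genericity and Implementation

Admissibility can be obtained from regularization, without any assumption on the stationary points of the return.

**Proposition 1.** Let $\omega<3/4$, use dither, and let $J=J_0-\frac\kappa2|\phi|^2+\langle\nu,\phi\rangle$ with $J_0$ smooth. For Lebesgue-almost every $(\kappa,\nu)$ for which Assumption 1 holds, the relatively closed set $\Theta\setminus\Theta_a$ has Hausdorff dimension at most $d_\theta-2$. If $d_\theta=1$, it is empty, and $F$ is smooth on all of $\Theta$.

The proof is in Appendix D.1.

Part (iii) of Theorem 1 gives an outer-level gradient estimator. Train for $n$ steps while accumulating $S_n$, run one real episode, and multiply its return by $S_n$. The bias is $O(n^{-\beta})$. The second moment is $O(n)$ when real returns have uniformly bounded second moments. No Hessian or linear solve is needed.

## 6 Illustrative Example

Consider a one-step problem with four actions, $K=[-3,3]$ and $\Theta=(-3,3)$. Near $K$, the first three actions have probabilities

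$$\frac14+\frac1{100}\Big(\frac{3\phi^2}2-\frac{\phi^4}4\Big),\qquad \frac14+\frac{\phi}{100},\qquad \frac14+\frac1{100}\,\frac{\phi}{1+\phi^2}.$$

Extend the policy smoothly and positively to $\mathbb R$. The simulated rewards are $(100,100\theta,0,0)$ and the real rewards are $(0,0,100,0)$. Training uses REINFORCE with dither. Then Assumption 1 holds, and

$$h=3\phi-\phi^3+\theta,\qquad f=25+\frac{\phi}{1+\phi^2}.$$

Folds occur at $(\phi,\theta)=(\mp1,\pm2)$, where the sensitivity (1), equal to $1/(3\phi^2-3)$, diverges. The limit of deterministic gradient flow from $\phi=0$ jumps at $\theta=0$.

**Proposition 2.** For any initial law:

(a) If $\omega<3/4$, then $F$ is smooth on $\Theta$. The IFT gradient is negative at every local maximizer for every $\theta$, yet $F(2)-F(-2)=4/5$. In particular, it has the opposite sign to $F'$ on an open interval.

(b) If $\omega>3/4$, then $F$ is discontinuous at $\theta=2$.

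The proof is in Appendix D.2.

## 7 Discussions

Parts (ii) and (iv) of Theorem 1 separate two uses of a simulator. When a converged policy is fine-tuned with small steps, the implicit gradient is asymptotically correct, even at a singular regular maximizer. When a policy is retrained, the selection term enters, and it can reverse the direction of improvement.

Smoothness at a fold comes from the low probability of reaching a newly created optimum. Its basin is shallow, and the run ends there with probability smaller than any power of $\delta_i$. This outweighs the polynomial blow-up of (1) and of all its derivatives.

### Limitations

The updates must be unbiased, so learned critics with persistent bias are not covered. Explicit dependence of the update on $\theta$ requires dither or sampled rewards. The constants are not explicit. We do not treat $\omega=1$, folds at $\omega=3/4$, or higher degeneracies such as cusps, and we do not analyze an outer-level algorithm.

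## 8 Conclusions

At admissible parameters, the expected real-world return of an SPG-trained policy is a smooth function of the simulator. This includes singular optima, changes of basin and, for $\omega<3/4$, fold bifurcations. The gradient extends the implicit sensitivity of Anand et al. (2025) by a selection term, and the scores of the training data estimate both parts together.

## References

- M. Al-Shedivat, T. Bansal, Y. Burda, I. Sutskever, I. Mordatch, P. Abbeel (2018). Continuous adaptation via meta-learning in nonstationary and competitive environments. *ICLR*.
- A. S. Anand, S. Sawant, P. Parmas, J. Hoffmann, D. P. Reinhardt, S. Gros (2025). Bi-level reinforcement learning pathway for sim-to-real optimality. arXiv:2510.17709.
- A. S. Anand, X. Shen, M. P. Deisenroth, S. Gros (2026). Gradient-based co-design of systems and reinforcement learning policies with differentiable simulators. arXiv:2611.19329.
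- M. Arbel, J. Mairal (2022). Non-convex bilevel games with critical point selection maps. arXiv:2207.04888.
- K. J. Falconer (1983). Differentiation of the limit mapping in a dynamical system. *J. London Math. Soc.* 27.
- H. Federer (1969). *Geometric Measure Theory*. Springer.
- M. Gaur, U. Singh, A. S. Bedi, R. Pasupathy, V. Aggarwal (2025). On the sample complexity bounds of bilevel reinforcement learning. arXiv:2503.17644.
- P. W. Glynn, P. L'Ecuyer (1995). Likelihood ratio gradient estimation for stochastic recursions. *Adv. Appl. Probab.* 27.
- F. Iutzeler, E. Pauwels, S. Vaiter (2024). Derivatives of stochastic gradient descent in parametric optimization. arXiv:2405.15894.
- X. Jiang, J. Li, J. Bi, M. Hong, S. Zhang (2025). A correspondence-driven approach for bilevel decision-making with nonconvex lower-level problems. arXiv:2509.01148.
- K. Karatapanis (2018). One-dimensional system arising in stochastic gradient descent. arXiv:1802.06760.
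- G. S. Katzenberger (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19.
- A. Kelley (1967). The stable, center-stable, center, center-unstable, unstable manifolds. *J. Differential Equations* 3.
- S. Masiha, Z. Shen, N. Kiyavash, N. He (2026). Select-then-differentiate: Solving bilevel optimization with manifold lower-level solution sets. arXiv:2605.09209.
- E. Nikishin, R. Abachi, R. Agarwal, P.-L. Bacon (2022). Control-oriented model-based reinforcement learning with implicit differentiation. *AAAI*.
- L. Nirenberg (1959). On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa* 13.
- R. Pemantle (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18.
- L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev, L. O. Chua (1998). *Methods of Qualitative Theory in Nonlinear Dynamics, Part I*. World Scientific.
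- D. Talay, L. Tubaro (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.* 8.

## Appendix A. Geometry Near Stationary Points

We study the flow $(\dot\phi,\dot\theta)=(h,0)$ near a stationary point at $\theta_0$, called the base point. By Assumption 1(c), it is interior to $K$.

### A.1 Regular maximizers

Let $Z=\{h=0\}$, and let $j$ be the rank of $H$ at the base point, so that $Z$ has codimension $j$. At nearby points of $Z$, the tangent space lies in $\ker[H\ B]$. Hence $j\le\operatorname{rank}H\le\operatorname{rank}[H\ B]\le j$. These points are therefore regular maximizers, and $\operatorname{range}B\subset\operatorname{range}H$ at each of them.

Let the columns of $E$ be an orthonormal basis of $\operatorname{range}H$ at the base point, and put $y=E^\top h$. Locally $\{y=0\}$ is a manifold that contains $Z$ and has the same dimension, so it equals $Z$. Complete $y$ to a smooth chart $(x,y)$ of $\mathbb R^d\times\Theta$. The flow becomes

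$$\dot x=A_1(x,y)\,y,\qquad \dot y=A_2(x,y)\,y,$$

with $A_2=E^\top HE\prec0$ at the base point. On a small chart, $\langle v,A_2v\rangle\le-c|v|^2$. For nearby initial points, $y$ and $\dot x$ thus decay exponentially and the orbit stays in the chart.

We claim that every derivative of $x(t)$ in the initial point is bounded, and that every such derivative of $y(t)$ and $\dot x(t)$ decays exponentially. Argue by induction on the order. A derivative $(u,v)$ of $(x,y)$ satisfies

$$\dot u=A_1v+e_1,\qquad \dot v=A_2v+e_2,\qquad |e_i|\le Ce^{-c't}(1+|u|+|v|),$$

because each remaining term contains $y$ or a lower-order derivative of $y$. For large $C_1$, the quantity $N=1+|u|+C_1|v|$ satisfies $\dot N\le Ce^{-c't}N$, so it is bounded. The equation for $v$ then gives exponential decay of $v$, and hence of $\dot u$. This proves the claim.

Thus $\Phi_t\to\Pi$ exponentially in every $C^r$ norm near the base point. Since $\Pi$ is constant along orbits, $D_\phi\Pi\,h=0$. On $Z$, the variational equation and the range inclusion give

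$$\partial_\theta\Pi=\int_0^\infty e^{tH}B\,dt=-H^+B. \tag{4}$$

### A.2 Excited saddles

The center-stable manifold theorem (Kelley, 1967) gives, for every finite $r$, a locally invariant $C^r$ manifold tangent to the generalized eigenspaces with nonpositive real part. Here that tangent space is $\ker(P_+[H\ B])$. The manifold is therefore a graph $P_+\phi=\Gamma((I-P_+)\phi,\theta)$, and $\Gamma$ has zero $\phi$-derivative at the base point.

Put $z=P_+\phi-\Gamma$. By invariance, $D_\phi z\,h$ vanishes when $z=0$. It thus equals $Az$ for a continuous matrix $A$, which at the base point is $H$ restricted to $\operatorname{range}P_+$. On a neighborhood in $(\phi,\theta)$ we obtain, for some $\lambda\in(0,1]$,

$$\langle z,D_\phi z\,h\rangle\ge\lambda|z|^2,\qquad \mathbb E|D_\phi z\,g|^2\ge c. \tag{5}$$

Nearby stationary points are also excited saddles, by continuity of the spectral projector that extends $P_+$.

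### A.3 Excited folds

We use the reduction theorem with $\theta$ as a parameter (Shilnikov et al., 1998, Chapter 5). Near an equilibrium with one zero eigenvalue and otherwise stable spectrum, it gives coordinates $(x,y,\theta)$ of any prescribed finite smoothness, with $x\in\mathbb R$, in which

$$\dot x=b(x,\theta),\qquad \dot y=A(x,y,\theta)\,y.$$

The base point is $(0,0,\theta_0)$. There $b=b_x=0$ and $A$ is Hurwitz.

Differentiate $\langle\nabla_\phi x,h\rangle=b$ at the base point. One derivative shows that $\nabla_\phi x$ is parallel to $v$. Two derivatives along $v$ show that $b_{xx}\neq0$. After rescaling $x$ and shifting it by a function of $\theta$, we have locally $1\le b_{xx}\le4$ and $b_x(0,\theta)=0$. With $\delta(\theta)=-b(0,\theta)$,

$$x^2/2-\delta\le b\le2x^2-\delta,\qquad \mathbb E\langle\nabla_\phi x,g\rangle^2\ge c. \tag{6}$$

The nearby stationary points are the solutions of $y=0$, $b=0$. There is none if $\delta<0$, and a single excited fold if $\delta=0$.

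If $\delta>0$, then $b$ has zeros $x_-<0<x_+$ with $\sqrt{\delta/2}\le|x_\pm|\le\sqrt{2\delta}$. At these points $H$ is similar to $\operatorname{diag}(b_x,A)$. So $x_+$ is an excited saddle, and $x_-$ is a nondegenerate maximizer $\phi^\sharp(\theta)$ with $\|H^{-1}\|\le C\delta^{-1/2}$. By implicit differentiation, $\phi^\sharp$ is smooth on $\{\delta>0\}$, and each of its derivatives is bounded by a power of $1/\delta$.

We need two further facts. First, convexity gives $b/(x-x_+)\ge\delta/x_+$ for $x\ge0$. Hence

$$\text{(5) holds on }\{x\ge0\}\text{ with }z=x-x_+\text{ and }\lambda=\sqrt{\delta/2}. \tag{7}$$

Second, at $\theta_0$ every nearby orbit with $x\le0$ converges to the fold. Since $J$ increases along orbits,

$$\text{the fold is the strict maximum of }J(\cdot,\theta_0)\text{ among nearby points with }x\le0. \tag{8}$$

### A.4 Consequences

By compactness, every stationary point at $\theta$ near $\theta_0$ is close to one at $\theta_0$. Sections A.1–A.3 therefore show that $\Theta_a$ is open.

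At $\theta_0$, the set $\mathcal M$ and the set of saddles are relatively open in the stationary set, and folds are isolated. Hence $\mathcal M$ is compact and there are finitely many folds.

Choose $\rho_0$ so that $\mathcal M^{3\rho_0}$ is interior to $K$, lies in the region covered by A.1, and contains no stationary point of $J(\cdot,\theta_0)$ outside $\mathcal M$. Around the folds, choose closed balls $V_i$ on which A.3 applies. We take them interior to $K$ and disjoint from each other and from $\mathcal M^{3\rho_0}$.

## Appendix B. Proof of Lemma 1

The ball $U\subset\Theta_a$ will be shrunk finitely many times. All estimates are uniform in $\theta\in U$. Write $g_k=g(\phi_k,\xi_k)$, $h_k=h(\phi_k,\theta)$ and $\Delta_ku=u(\phi_{k+1})-u(\phi_k)$. Put $\varepsilon=(2\omega-1)/4$.

### B.1 Basic estimates

Let $V$ be a compact subset of the interior of $K$. Let $u$ be $C^2$ near $V$, extended to a bounded function with bounded derivatives. For $\phi_k\in V$, the projection acts only if $\eta_k|g_k|\ge\operatorname{dist}(V,\partial K)$, so it moves the point by $O(\eta_k^2|g_k|^2)$. Therefore

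$$\Delta_ku=\eta_kDu\,g_k+O(\eta_k^2|g_k|^2). \tag{9}$$

Consider the partial sums of $\sum_{k\ge m}(\Delta_ku-\eta_kDu\,h_k)$, stopped when the run leaves $V$. We have $\sum_{k\ge m}\eta_k^2=O(m^{-4\varepsilon})$. By (9) and Burkholder's inequality, the sums converge almost surely, and their supremum has $L^q$ norm $O(m^{-2\varepsilon})$ for every $q$. The same bound holds for $\sup_{k\ge m}|\phi_{k+1}-\phi_k|$. Thus, with $\mathbb P_m$-probability $1-O(m^{-\infty})$,

$$\text{all these sums, and all steps after time }m,\text{ have size at most }m^{-\varepsilon}. \tag{10}$$

When the projection acts, it subtracts at most $\eta_k|g_k|$ times the outer unit normal at $\phi_{k+1}$. By Assumption 1(c), the inner product of this normal with $h_k$ is at most $C\eta_k|g_k|$. So throughout $K$,

$$\mathbb E_k\Delta_kJ\ge\eta_k|h_k|^2-C\eta_k^2,\qquad\text{and hence}\qquad \mathbb E_m\sum_{k\ge m}\eta_k|h_k|^2\le C_0. \tag{11}$$

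### B.2 Traps

**Near $\mathcal M$.** For each $\rho\le\rho_0$ there is $\rho'>0$ such that a run with $\phi_m\in\mathcal M^{\rho'}$ stays in $\mathcal M^\rho$ with probability $1-O(m^{-\infty})$.

To see this, put $Y=J(\Pi,\theta)-J\ge0$. It vanishes exactly at stationary points, and $DY\,h=-|h|^2$. For suitable $d_0>0$, $\rho'<\rho/2$ and $U$, we have $Y\ge2d_0$ on $\mathcal M^\rho\setminus\mathcal M^{\rho/2}$ and $Y\le d_0$ on $\mathcal M^{\rho'}$. On the event (10) for $u=Y$, and for large $m$, the run can neither enter this shell nor jump over it.

**Near a fold.** There is a smaller concentric ball $V_i'\subset V_i$ with the following property. If $\delta_i\ge m^{-\varepsilon}$ and $\phi_m\in V_i'\cap\{x\le0\}$, the run stays in $V_i$ with probability $1-O(m^{-\infty})$.

Let $J_i$ be the value of $J(\cdot,\theta_0)$ at the fold. Let $\Sigma$ be $V_i$ minus the concentric open ball of half its radius. By (8), and since $x_+\to0$ as $\theta\to\theta_0$, we can choose $d_1>0$, $V_i'$ and $U$ so that

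$$J\le J_i-2d_1\ \text{ on }\Sigma\cap\{x\le x_+\},\qquad J\ge J_i-d_1\ \text{ on }V_i'.$$

Work on the event (10) for $u=x$ and $u=J$. The drift $b$ is nonpositive on $[0,x_+]$. Summing from the last time at which $x\le0$ shows inductively that, until the run leaves $V_i$,

$$x(\phi_k)\le C\eta_m+2m^{-\varepsilon}<m^{-\varepsilon/2}/\sqrt2\le x_+ .$$

Also $J(\phi_k)\ge J_i-d_1-m^{-\varepsilon}$. So the run neither enters $\Sigma$ nor jumps over it.

### B.3 Exit times

Fix a large $n$, put $\eta=\eta_n$, and consider times $k\in[n,2n]$, so that $\eta/2\le\eta_k\le\eta$. Exit times are truncated at $2n$.

**(a)** Suppose (5) holds on a set, with $c\eta^{1/4}\le\lambda\le1$. Then the expected exit time from that set is at most $C\log(1/\eta)/(\lambda\eta)$.

By (9), $c\eta^2\le\mathbb E_k|\Delta_kz|^2\le C_1\eta^2$, where we take $C_1\ge1$. Put $A=4C_1/\lambda$, $s=A\eta+|z|^2$ and $\psi=\log s$. As a function of $z$, $\psi$ has first derivative $O(\eta^{-1/2})$ and third derivative $O(\eta^{-3/2})$. Taylor's formula gives

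$$\begin{aligned}\mathbb E_k\Delta_k\psi&\ge\frac{\lambda\eta|z|^2}{s}+\frac{c\eta^2}{s}-\frac{2C_1\eta^2|z|^2}{s^2}-C\eta^{3/2}\\&\ge\eta\,\frac{\lambda|z|^2/2+c\eta}{A\eta+|z|^2}-C\eta^{3/2}\ \ge\ c'\lambda\eta .\end{aligned}$$

The range of $\psi$ has length $O(\log(1/\eta))$, so optional stopping proves (a).

**(b)** If $\delta_i\le1/n$, the expected exit time from $V_i'$ is at most $C\eta^{-4/3}$.

By (6), $b\ge x^2/2-C\eta$, and $v_k=\eta^{-2}\mathbb E_k(\Delta_kx)^2$ lies in $[c,C_1]$. Put $X=x/\eta^{1/3}$ and fix $A$ with $A^3\ge16C_1$. Let $\psi$ be a primitive of $1/(A^2+(X-A)^2)$. This function and its derivatives are bounded, and $\psi''=2(A-X)\psi'^2$. Taylor's formula gives

$$\mathbb E_k\Delta_k\psi(X)\ge\eta^{4/3}\,\psi'\Big[\frac{X^2}4+v_k(A-X)\psi'\Big]-C\eta^{5/3}.$$

For $|X|\le A/2$, the second term in the bracket is bounded below by a positive constant. For $|X|\ge A/2$, the bracket is at least $X^2/8$, because $|(A-X)\psi'|\le1/(2A)$. In both cases the drift is at least $c\eta^{4/3}$. Optional stopping proves (b).

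### B.4 Reaching a trap

Call fold $i$ *shallow* at scale $n$ if $\delta_i\le1/n$, and *deep* if $\delta_i\ge n^{-\varepsilon}$. Call $n$ *separating* if every fold is shallow or deep. For such $n$, put

$$\mathcal T=\mathcal M^{\rho'}\cup\bigcup_{i\text{ deep}}\big(V_i'\cap\{x\le0\}\big).$$

We show that, from any state at time $n$, the run visits $\mathcal T$ during $[n,2n]$ with probability $1-O(n^{-\infty})$.

Take $\alpha=4/3$ if there are folds, and any $\alpha\in(1,1/\omega)$ otherwise. In both cases $\alpha\omega<1$.

Cover the stationary points of $J(\cdot,\theta_0)$ outside $\mathcal M$ by the open half-radius cores of finitely many balls. Each ball is either some $V_i'$, or a ball interior to $K$ about a saddle on which (5) holds. For small $U$, we have $|h|\ge c$ outside the cores and $\mathcal M^{\rho'}$. We also have $|h|\ge c$ on each $V_i'$ minus its core.

From a point $\phi_k\notin\mathcal T$, define a *trial* of $N$ steps, using a fixed priority when cores overlap:

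- $N=1$ outside the cores;
- $N=\lceil C\eta^{-1}\log(1/\eta)\rceil$ in a saddle core;
- $N=\lceil C\eta^{-4/3}\rceil$ in a fold core.

In the last two cases, with $C$ large, the trial leaves the ball or visits $\mathcal T$ with probability at least $3/4$. This follows from B.3 and Markov's inequality. For a deep fold, apply B.3(a) on $V_i'\cap\{x>0\}$ using (7), where $\lambda\ge cn^{-\varepsilon/2}\ge c\eta^{1/4}$.

Let $e=\sum_{j=k}^{k+N-1}\eta_j|h_j|^2$. We claim that

$$\mathbb E_ke+\mathbb P_k(\text{the trial visits }\mathcal T)\ge c\,\eta^\alpha N. \tag{12}$$

This is clear outside the cores. It is also clear if the probability is at least $1/4$, since $\eta^\alpha N\le C$.

Otherwise the trial leaves the ball with probability at least $1/2$. Take a smooth $u\ge0$ equal to $0$ on the core and $1$ outside the ball. Summing (9) until the exit or the end of the trial gives

$$\tfrac12\le\mathbb E_k\sum_{j=k}^{k+N-1}\eta_j|Du\,h_j|+CN\eta^2,$$

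and $N\eta^2\to0$. At a saddle, Cauchy–Schwarz yields $\mathbb E_ke\ge c/(N\eta)\ge c/\log(1/\eta)$. At a fold, $|Du\,h|\le C|h|^2$, because $|h|\ge c$ on the support of $Du$. There $\mathbb E_ke\ge c$. Both bounds imply (12).

Let $M=\lceil C_2\eta^{-\alpha}\rceil$, with $C_2$ large enough that every $N\le M$. Run consecutive trials until $\mathcal T$ has been visited or at least $M$ steps have elapsed. Summing (12) and using (11) bounds the expected duration by $(C_0+1)/(c\eta^\alpha)$, which is at most $M/2$ for large $C_2$. So from any state, $\mathcal T$ is visited within $2M$ steps with probability at least $1/2$.

The interval $[n,2n]$ contains at least $cn^{1-\alpha\omega}$ blocks of length $2M$. The probability that all of them fail is $O(n^{-\infty})$.

### B.5 Conclusion

For a general large $n$, put $n_0=\lfloor n/2\rfloor$ and $n_{j+1}=\lfloor n_j^\varepsilon\rfloor$. The $L+1$ intervals $(1/n_j,n_j^{-\varepsilon})$, $0\le j\le L$, are disjoint. One of them contains no $\delta_i(\theta)$, and the corresponding $n_j$ is separating. A fold with $\delta_i\le1/n$ is shallow at that scale.

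Apply B.4 at scale $n_j$, and then B.2 at the time $\mathcal T$ is reached. The failure probability is $O(n_L^{-\infty})=O(n^{-\infty})$. This proves the tail statements. The argument uses the run only from time $n_L$ onward.

At $\theta_0$ all $\delta_i$ vanish, so almost surely the run eventually stays in $\mathcal M^{\rho_0}$. Convergence of the sums in B.1, together with (11), shows that $\Pi(\phi_k)$ and $Y(\phi_k)$ converge. By (11), $\liminf|h_k|=0$, so $Y(\phi_k)\to0$. Compactness then gives $\phi_k-\Pi(\phi_k)\to0$. Hence $\phi_k$ converges to a point of $\mathcal M$. ∎

Since $\theta_0\in\Theta_a$ was arbitrary, $\phi_\infty$ exists and is a regular maximizer for every $\theta\in\Theta_a$.

## Appendix C. Proofs of Lemma 2 and Theorem 1

### C.1 Proof of Lemma 2

Let $\rho_1$ be the trap radius $\rho'$ that B.2 gives for $\rho=\rho_0$. Let $\chi(\phi)$ be a smooth cutoff equal to $1$ on $\mathcal M^{2\rho_0}$ and supported in the interior of $\mathcal M^{3\rho_0}$. For $u$ on $\mathbb R^d\times U$ with all $\|u\|_r$ finite, define

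$$T_tu=\chi\cdot u(\Phi_t,\theta),\qquad \mathcal E_ku=\chi\cdot\Big(\int u(\phi+\eta_kg,\theta)\,p\,d\xi-u(\Phi_{\eta_k},\theta)\Big).$$

As functions of $\eta_k$, the two terms in $\mathcal E_ku$ have the same value and slope at zero. By A.1, Taylor's formula and Assumption 1,

$$\|T_tu\|_r\le C_r\|u\|_r\quad(0\le t\le\infty),\qquad \|\mathcal E_ku\|_r\le C_r\eta_k^2\|u\|_{r+2}. \tag{13}$$

Start from $\phi_m=\phi\in\mathcal M^{\rho_1}$, and let $\tau$ be the exit time from $\mathcal M^{\rho_0}$. By B.2, $\mathbb P(\tau<\infty)=O(m^{-\infty})$. For finite $n$, put

$$Q_nu=\mathbb E\big[u(\phi_n,\theta)\mathbf 1_{\tau>n}\big],\qquad u_k=T_{t_n-t_k}u.$$

For large $m$, we have $u_k=u_{k+1}\circ\Phi_{\eta_k}$ on $\mathcal M^{\rho_0}$. So on $\{\tau>k\}$,

$$\mathbb E_ku_{k+1}(\phi_{k+1})-u_k(\phi_k)=\mathcal E_ku_{k+1}(\phi_k)+\|u\|_0\,O(k^{-\infty}),$$

where the last term accounts for the probability that the projection acts. Telescoping up to $\min(\tau,n)$ gives

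$$Q_nu=T_{t_n-t_m}u+\sum_{k=m}^{n-1}Q_k\big(\mathcal E_kT_{t_n-t_{k+1}}u\big)+\|u\|_0\,O(m^{-\infty}). \tag{14}$$

Define $W^0_n=0$ and, for $m\le n\le\infty$,

$$W_n^{j+1}u=T_{t_n-t_m}u+\sum_{m\le k<n}W_k^j\big(\mathcal E_kT_{t_n-t_{k+1}}u\big).$$

Induction on $j$, using (13), (14) and $\sum_{k\ge m}\eta_k^2\le Cm^{1-2\omega}$, gives

$$\|W^j_nu\|_r\le C\|u\|_{r+2j},\qquad |Q_nu-W_n^ju|\le Cm^{j(1-2\omega)}\|u\|_{2j},$$

where the second bound is for finite $n$. For $j\ge1$ it also gives

$$\|W_n^ju-T_{t_n-t_m}u\|_r\le Cm^{1-2\omega}\|u\|_{r+2j}.$$

Modify $f$ outside $K$ so that it has compact support. Choose $j\ge1$ with $j(2\omega-1)\ge q$, and set $W_{m,n}=W_n^jf$. This proves the lemma for finite $n$. As $n\to\infty$, dominated convergence gives $W^j_nf\to W^j_\infty f$ and $\mathbb Ef(\phi_n)\to\mathbb Ef(\phi_\infty)$, which covers $n=\infty$. ∎

### C.2 Proof of Theorem 1

Openness and almost-sure convergence were proved in A.4 and B.5. We need two further tools.

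**Finite runs.** Let $u(\phi,\theta)$ be measurable in $\phi$ and smooth in $\theta$, with $u$ and its $\theta$-derivatives bounded. The iterates are functions of $\phi_1$ and the samples that do not involve $\theta$. The samples have density $\prod_{k<m}p(\xi_k;\phi_k,\theta)$. An $r$-th derivative of this density is the density times a polynomial of degree at most $r$ in the sums $\sum_{k<m}D^j_\theta\log p$. Each sum has $L^q$ norm $O(m)$, and Assumption 1(a) justifies differentiating under the integral. Hence

$$\nabla_\theta\mathbb E_\theta u(\phi_m,\theta)=\mathbb E_\theta[\partial_\theta u+uS_m],\qquad \|\mathbb E_\theta u(\phi_m,\theta)\|_r\le C_rm^r\max_{j\le r}\sup|D^j_\theta u|. \tag{15}$$

Moreover $\mathbb E_k\ell_k=0$, so $\mathbb E|S_m|^2\le Cm$.

**Interpolation.** On a closed ball (Nirenberg, 1959),

$$\|w\|_j\le C\|w\|_0^{1-j/r}\|w\|_r^{j/r},\qquad 0\le j\le r. \tag{16}$$

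**Lemma 3.** Let $q>2r$. Suppose that smooth functions $G_m$ on $U$ satisfy $\|G-G_m\|_0\le Cm^{-q}$ and $\|G_m\|_{2r}\le Cm^{2r}$ for all $m\ge m_0$. Then $G\in C^r$ and $\|G-G_m\|_r\le C'm^{r-q/2}$ for $m\ge m_0$, where $C'$ depends only on $C,q,r,U$.

*Proof.* By (16), $\|G_{2m}-G_m\|_r\le C''m^{r-q/2}$. Sum over $m,2m,4m,\dots$ ∎

**Proof of (i).** Apply Lemma 1 with $\rho=\rho_1$, and let $I$ be the indicator of $\mathcal M^{\rho_1}$. For $m\le n\le\infty$, define

$$F^0_n(\theta)=\mathbb E_\theta[I(\phi_n)f(\phi_n)],\qquad G_{m,n}(\theta)=\mathbb E_\theta[I(\phi_m)W_{m,n}(\phi_m,\theta)].$$

For $m>n$, put $G_{m,n}=F_n^0$.

For $m\le n$, Lemma 1 gives $I(\phi_n)=I(\phi_m)$ except with probability $O(m^{-\infty})$. Lemma 2 and (15) then give $\|F_n^0-G_{m,n}\|_0\le Cm^{-q}$ and $\|G_{m,n}\|_r\le C_rm^r$, uniformly in $n$. Since $q$ is arbitrary, Lemma 3 shows that $F^0_\infty$ is smooth and that

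$$\sup_{n\le\infty}\|F^0_n\|_r<\infty\quad\text{for every }r. \tag{17}$$

In the same way, $\mu_i(\theta)=\mathbb P_\theta(\phi_\infty\in V_i)$ is within $O(m^{-\infty})$ of $\mathbb P_\theta(\phi_m\in V_i)$, so it is smooth. By the omission clause of Lemma 1, $\mu_i=0$ where $\delta_i\le0$. Where $\delta_i>0$, taking $n=\lfloor1/\delta_i\rfloor$ in that clause gives $\mu_i=O(\delta_i^q)$ for every $q$. By A.3,

$$F=F^0_\infty+\sum_{i=1}^L\mu_i\,f(\phi_i^\sharp),$$

where the $i$-th product is defined as zero on $\{\delta_i\le0\}$.

It remains to show that these products are smooth near $\theta_0$. Let $\delta=\delta_i(\theta)>0$ be small. Since $\delta_i$ is Lipschitz, $\mu_i=O(\delta^q)$ for every $q$ on the ball of radius $\delta$ about $\theta$. Rescale this ball to unit size and apply (16), using that the derivatives of $\mu_i$ are bounded. Every derivative of $\mu_i$ at $\theta$ is then $O(\delta^q)$ for every $q$.

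The derivatives of $\phi_i^\sharp$ grow only polynomially in $1/\delta$, so the same bound holds for all derivatives of the product. Also $\delta\le C\operatorname{dist}(\theta,\{\delta_i\le0\})$. The extension by zero is therefore smooth, and all its derivatives vanish on $\{\delta_i\le0\}$. This proves (i), and shows that $\nabla F(\theta_0)=\nabla F^0_\infty(\theta_0)$.

**Proof of (ii).** Take $q=4$ and $r=1$ in Lemma 3. With (15), at $\theta_0$,

$$\nabla F=\nabla G_{m,\infty}+O(m^{-1})=\mathbb E[I\,\partial_\theta W_{m,\infty}]+\mathbb E[I\,W_{m,\infty}S_m]+O(m^{-1}), \tag{18}$$

where $I$ and $W_{m,\infty}$ are evaluated at $\phi_m$.

By Lemma 2, dominated convergence and (4), the first expectation tends to $-\mathbb E[(B^\top H^+\nabla f)(\phi_\infty,\theta_0)]$.

For the second, we have $W_{m,\infty}=\mathbb E_mf(\phi_\infty)+O(m^{-4})$ on $\{I=1\}$. At $\theta_0$, Lemma 1 gives $\mathbb P(I=0)=O(m^{-\infty})$. Since $\mathbb E|S_m|^2\le Cm$, the second expectation equals

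$$\mathbb E[f(\phi_\infty)S_m]+o(1)=\sum_{k<m}\operatorname{Cov}(f(\phi_\infty),\ell_k)+o(1).$$

Letting $m\to\infty$ in (18) proves that the series converges and that (3) holds.

**Proof of (iii).** Take $m=\lfloor n/2\rfloor$. Then $t_n-t_m\ge cn^{1-\omega}$, so $\Phi_{t_n-t_m}-\Pi=O(n^{-\infty})$. Comparing $G_{m,n}$ and $G_{m,\infty}$ through Lemma 2 gives $\|F_n^0-F^0_\infty\|_0\le Cn^{1-2\omega}$. By (16) and (17),

$$\|F_n^0-F_\infty^0\|_1\le C_r\,n^{(1-2\omega)(1-1/r)}\quad\text{for every }r.$$

At $\theta_0$, (15) and Lemma 1 give $\nabla F^0_n=\mathbb E[f(\phi_n)S_n]+O(n^{-\infty})$. Taking $r$ large proves (iii).

**Proof of (iv).** For a run started at step $m$ from $\phi\in\mathcal M$, Lemma 1 holds for all $n\ge m$, with constants independent of $m$. Indeed, if $n_L\ge m$, the proof in B.5 applies unchanged. If $n_L<m$, then $n$ is bounded by a fixed power of $m$. In that case B.2 keeps the run in $\mathcal M^\rho$ except with probability $O(m^{-\infty})=O(n^{-\infty})$.

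The first equality in (18) therefore holds at the starting index $m$ itself, where $G_{m,\infty}=W_{m,\infty}(\phi,\cdot)$. Lemma 2 and (4) give the claim. ∎

## Appendix D. Proofs of the Propositions

### D.1 Proof of Proposition 1

With dither, a non-admissible $\theta$ has a stationary point of one of two kinds. Either $\dim\ker H\ge2$, or $\ker H=\mathbb Rv$ and $D_\phi^3J_0[v,v,v]=0$.

Put $N=d+d_\theta+1$ and

$$\Lambda(\phi,\theta,\kappa)=\big(\theta,\ \kappa,\ \kappa\phi-\nabla_\phi J_0(\phi,\theta)\big).$$

A point $\phi$ is stationary for $(\theta,\kappa,\nu)$ exactly when $\Lambda(\phi,\theta,\kappa)=(\theta,\kappa,\nu)$. The rank of $D\Lambda$ is $N-\dim\ker H$, which is at most $N-2$ at points of the first kind.

At points of the second kind, $\kappa$ is a simple eigenvalue of $\nabla^2_\phi J_0$. These points lie on countably many smooth graphs $\kappa=\lambda(\phi,\theta)$ of simple eigenvalues, and they satisfy $\partial_v\lambda=D^3_\phi J_0[v,v,v]=0$. The differential of $(\phi,\theta)\mapsto\Lambda(\phi,\theta,\lambda(\phi,\theta))$ therefore annihilates $(v,0)$. Its rank is again at most $N-2$.

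A smooth map sends the set where its rank is at most $j$ to a set of Hausdorff dimension at most $j$ (Federer, 1969, 3.4.3). So the non-admissible triples $(\theta,\kappa,\nu)$ form a set of dimension at most $N-2$.

For $s\ge0$, a set of zero $\mathcal H^{s+d+1}$ measure has slices of zero $\mathcal H^s$ measure over almost every $(\kappa,\nu)\in\mathbb R^{d+1}$ (Federer, 1969, 2.10.25). If $d_\theta\ge2$, apply this along a sequence $s\downarrow d_\theta-2$. If $d_\theta=1$, take $s=0$, which shows that almost every slice is empty. ∎

### D.2 Proof of Proposition 2

**(a)** The only degenerate stationary points are the two folds, so $\Theta_a=\Theta$. At a maximizer we have $|\phi|>1$, and

$$-BH^{-1}f'=\frac{1}{3\phi^2-3}\cdot\frac{1-\phi^2}{(1+\phi^2)^2}=-\frac1{3(1+\phi^2)^2}<0 .$$

At $\theta=\pm2$ the only maximizer is $\pm2$. By Theorem 1, $F(\pm2)=25\pm2/5$.

**(b)** For $\theta>2$ there is a unique stationary point. It is a nondegenerate maximizer and tends to $2$ as $\theta\downarrow2$. Thus $F(\theta)\to f(2)$.

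Now let $\theta=2$, so that $h=(\phi+1)^2(2-\phi)$. By (11) and submartingale convergence, $J(\phi_k)$ converges. The steps tend to zero and the level sets of $J$ in $K$ are finite, so $\phi_k$ converges. By (11), the limit is $-1$ or $2$. Since $f(-1)<f(2)$, it suffices to show that the limit is $-1$ with positive probability.

Put $x_k=\phi_k+1$. For $x_k\in[-1,0]$ we have $0\le h_k\le4x_k^2$. Since $\omega>3/4$, we can choose $s$ with $1-\omega<s<\omega-\frac12$. Let

$$\zeta_k=\sum_{j\ge k}\eta_j(g_j-h_j),\qquad y_k=x_k+\zeta_k .$$

Doob's inequality gives $\mathbb E_m\sup_{k\ge l}\zeta_k^2\le Cl^{1-2\omega}$ for $l\ge m$. A union bound over dyadic blocks then shows that, for large $m$,

$$\mathbb P_m\big(|\zeta_k|\le k^{-s}\text{ for all }k\ge m\big)\ge\tfrac12 .$$

Because of the dither, $x_m\in[-\frac12,-\frac14]$ with positive probability. Work on the intersection of these two events. Take $m$ large enough that $9\eta_m\le\frac12$ and $8+18t_k\le k^s/2$ for all $k\ge m$.

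We prove by induction that, for all $k\ge m$,

$$-\tfrac58\le y_k<0,\qquad 1/|y_k|\le8+18t_k. \tag{19}$$

This holds at $k=m$. If it holds at $k$, then $|\zeta_k|\le|y_k|/2$, so $x_k\in[-1,0)$ and $0\le h_k\le9y_k^2$. Hence $y'=y_k+\eta_kh_k$ satisfies $y_k\le y'<0$ and $1/|y'|\le1/|y_k|+18\eta_k$. The unprojected next value of $x$ is $y'-\zeta_{k+1}$, which lies in $[-1,0)$. The projection is therefore inactive and $y_{k+1}=y'$, which proves (19) at $k+1$.

On this event $\phi_k<-1$ for all $k\ge m$, so $\phi_\infty=-1$. Therefore $F(2)<f(2)=\lim_{\theta\downarrow2}F(\theta)$. ∎
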